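# Dynamic Programming Against a Time-Homogeneous Adversary: Generic Asymptotic Exactness of the Interchanged Bellman Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic programming principle (DPP) for robust Markov decision processes can fail when a history-dependent controller faces a time-homogeneous adversary with a non-convex S-rectangular ambiguity set. We show that the Bellman equation with its two optimizations interchanged takes its place. Let $H=1/(1-\gamma)$ be the effective horizon, so that values are of order $H$. Learning arguments bound the error of the interchanged equation by $\widetilde O(\sqrt H)$, and order $\sqrt H$ can occur. For every semialgebraic ambiguity set, we prove that this behavior is confined to a lower-dimensional set of rewards. For all other rewards the error is $O(1)$ in communicating models and $O(1/(\sqrt H\log H))$ in irreducible models. It is exponentially small if the model is also identifiable. Each of these orders is attained on an open set of rewards. With transition-dependent rewards, the vanishing bound holds without any rectangularity.

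## 1 Introduction

A common premise of distributionally robust reinforcement learning is that the deployment environment is a fixed but unknown Markov decision process (MDP). The matching robust MDP (RMDP) has an adversary who selects one kernel from an ambiguity set $\mathcal P$ and a controller who may use the whole history.

Wang, Si, Blanchet and Zhou [1] determined which RMDP formulations satisfy a DPP. This formulation is among the exceptions. If $\mathcal P$ is S-rectangular but not convex, or if the controller cannot randomize, a controller who learns can beat the sup-inf Bellman equation. They also proved that the DPP holds under every information structure when the sup-inf and inf-sup equations have the same solution.

This leaves a question for the case in which the two solutions differ: does any equation on the original state space still determine the value? The inf-sup equation is the natural candidate, since it gives the value of a controller who is told the kernel. The error it makes is the price of not being told. Experience with regret suggests that this price grows like $\sqrt H$. We show that in irreducible models it typically tends to zero.

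### 1.1 Results and Methodology

We compare the unnormalized value
$$v_\gamma(s)=\sup_{\pi}\inf_{p\in\mathcal P}E^{\pi,p}_s\sum_{t\ge0}\gamma^t r(X_t,A_t)$$
with the solution of the interchanged Bellman equation
$$w_\gamma(s)=\min_{p_s\in\mathcal P_s}\max_{a\in A}\{r(s,a)+\gamma\,p_{s,a}\cdot w_\gamma\}.\tag{1.1}$$
The ambiguity set may be any compact semialgebraic set, or more generally any compact definable set. A reward is *generic* if it avoids a closed, lower-dimensional set that depends only on $\mathcal P$.

**Table 1.** The error $w_\gamma-v_\gamma$ for S-rectangular adversaries.

| Kernels | Reward | Upper bound | Lower bound on an example |
|---|---|---|---|
| Communicating | arbitrary | $\widetilde O(\sqrt H)$, from regret bounds [9] | $\Omega(\sqrt H)$ |
| Communicating | generic | $O(1)$, Theorem 1 | $\Omega(1)$ |
| Irreducible | generic | $O\big(1/(\sqrt H\log H)\big)$, Theorem 2 | $\Omega\big(1/(\sqrt H\log H)\big)$ |
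| Irreducible, identifiable | generic | $e^{-\Omega(H)}$, Theorem 2 | $e^{-O(H)}$ |

The last three lower bounds hold on open sets of rewards. Deterministic controllers attain the second and third upper bounds. Theorem 3 gives the third without rectangularity, for generic transition-dependent rewards.

An example shows the mechanism. Suppose two actions have mean rewards $z-z^2$ and $-z-z^2$, where $z$ is small and unknown. An informed controller can guarantee $0$. The even mixture loses $z^2$ per step, and identifying the better action is slow. Now play the first action with probability $\frac12+\hat z$, where $\hat z\in[-\frac12,\frac12]$ is an unbiased estimate of $z$. The mean reward becomes $E[2z\hat z]-z^2=z^2\ge0$, even if $\hat z$ is too noisy to reveal the sign of $z$. Memory thus supplies the quadratic term of an augmented Lagrangian.

For generic rewards, we show that every kernel is of one of two kinds. Either a baseline policy has a quadratic shortfall that can be repaired in this way, or some policy beats the target by a fixed margin. Kernels of the second kind may require actions that are costly under the worst-case kernel. The least affordable amount of such exploration determines the rate $1/(\sqrt H\log H)$.

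### 1.2 Literature Review

Exact DPPs under rectangularity go back to [2, 3, 4], and [5] characterizes the ambiguity sets that are compatible with Bellman policy evaluation. For a static adversary, Li and Zhou [6] give an exact recursion on the space of priors over kernels.

Three works are closest to this one.

- Section 6 of [1] constructs a learning policy that is asymptotically optimal as $H\to\infty$.
- Wang and Si [7] show that, under weak communication, learning attains the inf-sup average reward. These two results identify the term of order $H$.
- Wang and Si [8] remove rectangularity from the average-reward result and obtain a constant-order transient value by sequential testing.

The discounted max-min value requires a guarantee that is uniform in the kernel and the horizon together, because the worst kernel can move with $H$. Proposition 2(d) shows that no constant bound of that kind holds for all rewards. To our knowledge, neither the generic uniform bound nor an absolute error tending to zero was known.

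Bounded regret against a known target is studied in [10, 11, 12], with constants that depend on a reward gap. Here the target is the worst-case optimum over a continuum of models, so no gap is available. Our threshold trials are a standard device of that literature.

Several other ideas are borrowed. Quadratic augmentation closes non-convex duality gaps [13], and the index rule of Appendix B implements a modified barrier function [14]. Generic regularity in semialgebraic optimization is developed in [15], and generic uniqueness of bias vectors in [16]. Our screening test uses a betting product, as in [17]. The derandomization combines von Neumann's extractor [18] with sparse mixed strategies [19].

### 1.3 Remark on Paper Organization

Section 2 fixes the model. Section 3 states the positive results, and Section 4 shows that their rates are sharp. Section 5 discusses limitations. The appendices prove the four theorems.

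## 2 Robust MDPs: Construction and Definitions

The sets $S$ and $A$ are finite, and $\mathcal P$ is a nonempty compact set of kernels $p=(p_{s,a})$. It is *S-rectangular* if $\mathcal P=\prod_s\mathcal P_s$, where $\mathcal P_s$ is a set of arrays $p_s=(p_{s,a})_{a\in A}$. Rewards have the form $r(s,a)$ unless dependence on the next state is stated.

Let $V_\gamma(\pi,p,s)$ be the expected discounted reward, and let $V^*_\gamma(p,s)=\sup_\pi V_\gamma(\pi,p,s)$. Define
$$v_\gamma(s)=\sup_\pi\inf_{p\in\mathcal P}V_\gamma(\pi,p,s),\qquad w_\gamma(s)=\min_{p\in\mathcal P}V^*_\gamma(p,s),$$
where $\pi$ ranges over randomized history-dependent policies. By Kuhn's theorem, allowing private random variables does not change $v_\gamma$. Let $v^{\rm D}_\gamma$ be the value over deterministic history-dependent policies. Then $v_\gamma^{\rm D}\le v_\gamma\le w_\gamma$.

For $f:S\to A$, let $p^f$ be the matrix with rows $p_{s,f(s)}$.

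**Definition 1.** The set $\mathcal P$ is

- *communicating* if uniformly random actions give an irreducible chain under every $p\in\mathcal P$;
- *irreducible* if every $p^f$ is irreducible and is not a permutation matrix;
- *identifiable* if $p\mapsto p^f$ is injective on $\mathcal P$ for every $f$.

Permutation matrices are excluded only so that deterministic controllers can extract random bits.

**Standing assumption.** The set $\mathcal P$ is definable in an o-minimal expansion of the real field. This includes finite sets, polytopes and all semialgebraic sets. It also includes sets described with exponentials and logarithms, such as Kullback–Leibler balls.

Call a point *regular* for a coordinatewise nondecreasing function if, in some neighborhood, the function is $C^2$ and each first partial derivative is either identically zero or everywhere positive. We use three standard facts [20].

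- **(O1)** Bounded definable functions of one variable have one-sided limits.
- **(O2)** A definable subset of $\mathbb R^n$ has dimension below $n$ if and only if it has empty interior, if and only if it is Lebesgue null. Closures and definable images do not increase dimension.
- **(O3)** A nondecreasing definable function on $\mathbb R^n$ is regular outside a closed definable set of dimension below $n$. This follows from $C^2$ cell decomposition, applied to the function and the signs of its partial derivatives.

**Definition 2.** A statement holds for *generic* rewards if it holds outside a closed definable set of lower dimension. Such a set is null and nowhere dense.

Throughout,
$$H=\frac1{1-\gamma},\qquad \varepsilon_H=\frac1{\sqrt H\log H},$$
and $H$ is sufficiently large. Positive constants $c,C$ may depend on $(\mathcal P,r)$ and may change from line to line. They never depend on $p$, $\gamma$ or a time horizon.

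## 3 The Asymptotic Dynamic Programming Principle

### 3.1 The Interchanged Bellman Equation

For S-rectangular $\mathcal P$, write $r_s=r(s,\cdot)$ and
$$F_s(z,u)=\min_{p_s\in\mathcal P_s}\max_a\{z_a+p_{s,a}\cdot u\},\qquad (z,u)\in\mathbb R^A\times\mathbb R^S.$$
This function is continuous, definable and nondecreasing. Adding a constant to $z$ or to $u$ adds the same constant to $F_s$.

**Proposition 1.** *If $\mathcal P$ is S-rectangular, then $w_\gamma$ is the unique solution of (1.1). Suppose $\mathcal P$ is also communicating, and fix $o\in S$. Then $u_\gamma:=\gamma(w_\gamma-w_\gamma(o))\to u$ and $(1-\gamma)w_\gamma(o)\to g$, where*
$$g+u(s)=F_s(r_s,u),\qquad s\in S.\tag{3.1}$$
*Moreover, $w_\gamma\le Hg+C$.*

*Proof.* The operator in (1.1) is a monotone contraction. It lies below the optimality operator of every $p\in\mathcal P$. At its fixed point it agrees with the operator of the kernel assembled from the statewise minimizers. This proves the first claim, and shows that $w_\gamma=V^*_\gamma(p,\cdot)$ for a single $p$.

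Under uniformly random actions, expected hitting times are continuous in $p$, hence bounded on $\mathcal P$. Traveling from $s$ to $s'$ and then playing optimally gives $w_\gamma(s)\ge w_\gamma(s')-C$. The limits therefore exist by (O1), and (1.1) yields (3.1).

Finally, shift $u$ to be nonnegative. Then $F_s(r_s,\gamma(Hg+u))\le\gamma Hg+g+u(s)=Hg+u(s)$, so $w_\gamma\le Hg+u$. ∎

### 3.2 S-Rectangular Adversaries

**Theorem 1.** *Let $\mathcal P$ be S-rectangular and communicating. For generic $r\in\mathbb R^{S\times A}$, there is one deterministic history-dependent policy $\pi$ such that*
$$E_s^{\pi,p}\sum_{t<N}r(X_t,A_t)\ge Ng-C\qquad\text{for all }N\ge1,\ p\in\mathcal P,\ s\in S.\tag{3.2}$$
*This policy guarantees $w_\gamma-C$ at every discount factor. In particular, $0\le w_\gamma-v_\gamma\le w_\gamma-v^{\rm D}_\gamma\le C$.*

**Theorem 2.** *Let $\mathcal P$ be S-rectangular and irreducible. For generic $r\in\mathbb R^{S\times A}$,*
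$$0\le w_\gamma-v_\gamma\le w_\gamma-v_\gamma^{\rm D}\le \frac{C}{\sqrt H\log H}.$$
*If $\mathcal P$ is also identifiable, then $w_\gamma-v_\gamma\le Ce^{-cH}$.*

By contrast, the sup-inf equation can be wrong by order $H$. In the three-state counterexample of [1], its solution at the initial state is $0$, whereas $w_\gamma=\gamma/(1-\gamma^2)$. Both solutions are $H$-Lipschitz in $r$, so this discrepancy persists on an open set of rewards.

### 3.3 Adversaries Without Rectangularity

Now let $r=r(s,a,s')$, and let $\mathcal P$ be irreducible. The *flow* of a stationary policy $\pi$ under $p$ is $\rho(s,a,s')=\nu(s)\pi(a|s)p_{s,a}(s')$, where $\nu$ is the stationary law. A flow determines its state chain, its gain $\rho\cdot r$, and its bias $b(\rho,r)\in\mathbb R^S$, normalized by $\nu\cdot b=0$. Let $\mathcal F(p)$ be the set of flows under $p$, and put
$$\Phi(r)=\min_{p\in\mathcal P}\max_{\rho\in\mathcal F(p)}\rho\cdot r.$$

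**Theorem 3.** *Let $\mathcal P$ be irreducible, but not necessarily rectangular. For generic $r\in\mathbb R^{S\times A\times S}$, the gradient $\rho^*=\nabla\Phi(r)$ is a flow. Each of $v^{\rm D}_\gamma(s)$, $v_\gamma(s)$ and $w_\gamma(s)$ equals*
$$H\Phi(r)+b(\rho^*,r)(s)+O(\varepsilon_H).$$

### 3.4 A Unifying Principle

Theorems 2 and 3 follow from one criterion, which uses neither rectangularity nor definability.

**Theorem 4.** *Let $\mathcal P$ be compact and irreducible. Fix $o\in S$, a reward $r(s,a,s')$, nonempty sets $\mathcal B_s\subseteq A$, and $c_0>0$. For each $\gamma$ near $1$, let $m=m_\gamma$ be a number, bounded uniformly in $\gamma$. Let $d=d_\gamma$ be a stationary policy with $d(a|s)\ge c_0$ on $\mathcal B_s$ and $d(a|s)=0$ elsewhere. Suppose every $p\in\mathcal P$ satisfies at least one of the following:*

*(a) $(1-\gamma)V^*_\gamma(p,o)\ge m+c_0$;*

*(b) $(1-\gamma)V_\gamma(\pi,p,o)\ge m+c_0\|\pi-d\|_2^2$ for some stationary $\pi$ supported on the sets $\mathcal B_s$.*

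*Then $v^{\rm D}_\gamma(o)\ge Hm-C\varepsilon_H$. If $\mathcal P$ is identifiable, then $v_\gamma(o)\ge Hm-Ce^{-cH}$.*

The policy in (b) may depend on $p$. The conclusion provides a policy that does not.

## 4 Counterexamples to Faster Rates

**Proposition 2.** *There are semialgebraic S-rectangular models with states $I,G,B$ and two actions in which $w_\gamma(I)-v_\gamma(I)$ is at least:*

*(a) $c$, for a communicating model and an open set of rewards;*

*(b) $c\,\varepsilon_H$, for an irreducible model and an open set of rewards;*

*(c) $e^{-CH}$, for an irreducible, identifiable model and an open set of rewards;*

*(d) $c\sqrt H$, for an irreducible model and a particular reward.*

*Part (b) also holds on an open set of transition-dependent rewards.*

*Proof of (a).* At $I$, one action leads to $G$ and the other to $B$, and the adversary decides which. State $B$ leads to $G$. At $G$, action $a_1$ stays and $a_2$ leads to $I$. Let $r$ be within $1/100$ of the indicator of $(G,a_1)$ in the sup norm.

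An informed controller moves to $G$ and stays there. Any uninformed policy visits $B$ at time $1$ with probability at least $1/2$ under one of the two kernels. The gap is therefore at least $0.49\gamma-0.02$. ∎

In the remaining examples, $G$ and $B$ lead to $I$. At $I$, action $a_i$ leads to $G$ with probability $q_i$, and to $B$ otherwise. Let $r$, possibly transition-dependent, be within $1/100$ of the indicator that the current state is $G$. We may assume that the controller takes the best immediate reward at $G$ and $B$.

The model is then a two-armed bandit with discount factor $\gamma^2$ per round. The mean $\mu_i(q_i)$ of arm $i$ is affine in $q_i$ with slope at least $1/2$, and $|\mu_i(q_i)-q_i|\le1/20$.

*Proof of (b).* The ambiguity set for $(q_1,q_2)$ is
$$\{(\tfrac12,\tfrac14)\}\cup\{(\tfrac12-x,\tfrac34):0\le x\le\tfrac14\}.$$
Write $E_*$ and $E_x$ for the corresponding expectations. We have $w_\gamma(I)=\mu_1(\frac12)/(1-\gamma^2)$. Suppose a policy guarantees $w_\gamma(I)-\Delta$, with $\Delta\le1$.

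Let $N_2$ be the discounted number of uses of arm $2$, and let $\sigma$ be the first round in which it is used. The guarantee implies $E_*N_2\le C\Delta$ and $E_xN_2\ge cxH-C$. Since $\gamma^{2\sigma}\le N_2\le H\gamma^{2\sigma}$,
$$E_*\gamma^{2\sigma}\le C\Delta,\qquad E_x\gamma^{2\sigma}\ge cx-C/H.\tag{4.1}$$

Take $x=\varepsilon_H$ and $k=\log H$. Before round $\sigma$, the likelihood ratio $L_j$ is a product of factors $1\pm2x$. Under $E_*$, each factor has $k$th moment at most
$$\cosh(2kx)\le e^{2k^2x^2}=e^{2/H}\le\gamma^{-2}.$$
Hence $\gamma^{2j}L_j^k$, stopped at $\sigma$, is a supermartingale. Hölder's inequality gives
$$E_x\gamma^{2\sigma}=E_*[\gamma^{2\sigma}L_\sigma;\sigma<\infty]\le(E_*\gamma^{2\sigma})^{1-1/k}.$$
By (4.1), $C\Delta\ge(cx)^{k/(k-1)}$. The factor $(cx)^{1/(k-1)}$ is bounded away from zero, so $\Delta\ge c\,\varepsilon_H$. ∎

*Proof of (c).* Keep only the kernels $(\frac12,\frac14)$ and $(\frac14,\frac34)$. This set is identifiable, and (4.1) holds with $x=1/4$. Thus the event $\{\sigma\le CH\}$ has probability at least $c$ under the second kernel. It has probability at least $c(2/3)^{CH}$ under the first. The first inequality in (4.1) completes the proof. ∎

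*Proof of (d).* Let $r$ be exactly the indicator of $G$. Allow all pairs $(\frac12,q)$ and $(q,\frac12)$ with $q\in[\frac14,\frac12]$. Every kernel has the same optimal value, so the usual two-point regret argument applies.

Take $q=\frac12-c/\sqrt H$ with $c$ small. The two resulting laws of the first $\lceil H\rceil$ rounds have relative entropy at most $1/2$, and hence total variation distance at most $1/2$. In each of these rounds, their probabilities of choosing the inferior arm sum to at least $1/2$. One kernel therefore causes a loss of order $\sqrt H$. ∎

## 5 Concluding Remarks

In an irreducible S-rectangular model with a generic reward, value iteration on (1.1) computes the history-dependent robust value up to an error that vanishes as the horizon grows. The controller still needs memory, but having to learn the kernel asymptotically costs nothing.

The constants depend on the instance. By Proposition 2(d), they can diverge near exceptional rewards, and exactly symmetric models may be exceptional. We do not bound the constants in terms of $|S|$ and $|A|$. The policies behind Theorems 2 and 3 depend on $\gamma$.

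## Appendices

## A Generic Rewards

In this appendix $\mathcal P$ is S-rectangular.

**Lemma 1.** *For generic $r$, every solution $(g,u)$ of (3.1) has the following properties. Each $(r_s,u)$ is regular for $F_s$. The stochastic matrix $M(s,\cdot)=\nabla_uF_s(r_s,u)$ has exactly one recurrent class.*

*Proof.* Fix $o\in S$ and $a_0\in A$. Consider triples $(g,u,z)$ with $u(o)=0$ and $z(s,a_0)=0$ for all $s$. They form a vector space of dimension $|S||A|$. Define
$$\Psi(g,u,z)(s,a)=z(s,a)+g+u(s)-F_s(z_s,u).$$
A normalized pair $(g,u)$ solves (3.1) exactly when $r=\Psi(g,u,z)$ with $z(s,a)=r(s,a)-r(s,a_0)$.

Regularity is invariant under adding constants to either argument of $F_s$. By (O3), the triples at which some $(z_s,u)$ is irregular therefore form a lower-dimensional set. Its image under $\Psi$ is lower-dimensional. On the complement $\Psi$ is $C^2$, and its critical values are lower-dimensional by Sard's theorem and (O2). Exclude the closure of these two sets of rewards.

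If $M$ had two recurrent classes, there would be $h\ne0$ with $Mh=h$ and $h(o)=0$. The derivative of $\Psi$ in the direction $(0,h,0)$ has entries $h(s)-(Mh)(s)=0$. Then $r$ would be a critical value, which was excluded. ∎

**Lemma 2.** *Let $(z^\circ,u^\circ)$ be regular for $F=F_s$, and let $\mathcal B$ be the support of $\nabla_zF$ there. There are $\delta_0,\mu,K>0$ with the following property. Let $(z,u)$ be within $\delta_0$ of $(z^\circ,u^\circ)$ in the sup norm, and put $d=\nabla_zF(z,u)$. Then $d$ is a probability vector on $\mathcal B$ with entries at least $\mu$. For $p_s\in\mathcal P_s$, put*
$$y_a=z_a+p_{s,a}\cdot u-F(z,u),\qquad y^+=\max_ay_a\ge0.$$
*If $y^+\le\mu\delta_0/2$, then:*

*(i) $|y_a|\le y^+/\mu$ for $a\in\mathcal B$;*

*(ii) $\sum_ad_ay_a\ge-K\sum_ad_ay_a^2$;*

*(iii) $\max_{a\in\mathcal B}p_{s,a}(s')\ge\mu/2$ whenever $\partial F/\partial u(s')>0$.*

*Proof.* Choose $\delta_0$ and $\mu\le1$ so that, on a neighborhood of the closed ball of radius $2\delta_0$, $F$ is $C^2$ and each partial derivative either vanishes identically or is at least $\mu$. The definition of $F$ gives
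$$F(z+h,u+k)-F(z,u)\le\max_a\{y_a+h_a+p_{s,a}\cdot k\}.\tag{A.1}$$

For (i), take $k=0$ and $h=te_a$ with $y^+/\mu<t\le\delta_0$. Then $\mu t\le\max(y^+,y_a+t)$, which forces $y_a\ge-t$. Let $t\downarrow y^+/\mu$.

For (ii), take $k=0$, with $h_a=-y_a$ on $\mathcal B$ and $h_a=-\delta_0$ elsewhere. The right side of (A.1) is at most zero. Coordinates outside $\mathcal B$ do not affect the left side. By Taylor's theorem, that side is at least $-\sum_a d_ay_a-C\sum_{a\in\mathcal B}y_a^2$. Take $K=C/\mu$.

For (iii), take $k=\delta_0e_{s'}$, with $h=0$ on $\mathcal B$ and $h=-\delta_0$ elsewhere. Then $\mu\delta_0\le y^++\delta_0\max_{a\in\mathcal B}p_{s,a}(s')$. ∎

We use common constants $\delta_0,\mu,K$ for all states.

## B Proof of Theorem 1

### B.1 Trials and Audits

Fix $\delta,L>0$. A *trial* of an option uses it repeatedly, observing i.i.d. scores $Z_1,Z_2,\dots$. It stops at the first $j$ with $\sum_{i\le j}(Z_i-\delta/2)<-L$. An *audit* runs one trial of each option in a finite list, in order. It ends only if all the trials stop.

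**Lemma 3.** *Suppose the scores have mean $y$ and satisfy $Ee^{|Z|/C}\le2$. If $y\ge\delta$, the trial stops with probability at most $e^{-\zeta L}$, where $\zeta>0$ depends only on $C$ and $\delta$. If $y<\delta/4$, its expected length is at most a constant $C_L$ depending only on $C,\delta,L$.*

*Proof.* In the first case, $Ee^{-\zeta(Z-\delta/2)}\le1-\zeta\delta/2+O(\zeta^2)\le1$ for small $\zeta$. Apply the maximal inequality to the resulting nonnegative supermartingale. In the second case, surviving $j\ge8L/\delta$ steps requires $\sum_{i\le j}(Z_i-y)\ge j\delta/8$. Bernstein's inequality makes these probabilities summable. ∎

### B.2 The Policy

Take $(g,u)$ from Proposition 1 and $M$ from Lemma 1. Let $R$ be the recurrent class of $M$, and let $h(s)$ be the expected time to reach $R$ under $M$. For small $\kappa>0$, set $\bar u=u-\kappa h$. Define the score of step $t$ by
$$\xi_t=r(X_t,A_t)+\bar u(X_{t+1})-\bar u(X_t)-g.$$
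Scores are bounded. Under $p$, the scores observed at $(s,a)$ are successive terms of an i.i.d. sequence, whose mean we denote by $y(s,a)$.

If $s\in R$, then $F_s$ locally ignores the coordinates of $u$ outside $R$. So $y(s,\cdot)$ is the vector of Lemma 2 at $(r_s,\bar u)$. Let $d_s$ and $\mathcal B_s$ be the weights and support given there.

If $s\notin R$, then $h(s)-(Mh)(s)=1$. Consequently
$$\max_ay(s,a)\ge F_s(r_s,\bar u)-\bar u(s)-g=\kappa+O(\kappa^2)\ge\kappa/2.$$

Set $\theta=1/(3K)$ and $\delta=\frac12\min(\kappa,\mu\delta_0,\mu\theta)$. The policy runs a separate procedure at each state, advancing it at each visit.

- At $s\notin R$, audit the actions repeatedly.
- At $s\in R$, audit the actions once. If the audit ends, enter the *index phase*: choose $a\in\mathcal B_s$ minimizing $U_a/d_s(a)$, with a fixed rule for ties. Here $U_a$ is the sum of $\theta-\xi_t$ over earlier index-phase uses of $(s,a)$.

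We choose $L$ last, subject to $e^{-\zeta L}\le1/2$. Below, only $C_L$ depends on $L$.

### B.3 The Index Phase

Fix $p$ and $N$, and let $R_+=\{s\in R:\max_ay(s,a)\ge\delta\}$. Consider $s\in R\setminus R_+$ and suppress it in the notation. Lemma 2(i) gives $|y_a|\le\theta/2$ on $\mathcal B$.

Let $N_a(t)$ count the index-phase uses of $a$ before time $t$. Put $n_a=EN_a(N)$ and $n=\sum_an_a$, and define
$$\ell=\max_{t\le N}\min_{a\in\mathcal B}U_a(t)/d_a.$$
An action is used only when its index is minimal. Hence $d_a\ell\le\max_{t\le N}U_a(t)\le d_a\ell+C$.

The process $U_a(t)-(\theta-y_a)N_a(t)$ is a martingale. Its increments are bounded and vanish unless $a$ is used. By Doob's inequality, its maximal absolute value has expectation at most $C\sqrt n$. Since $(\theta-y_a)N_a(t)$ is nondecreasing,
$$(\theta-y_a)n_a=d_aE\ell+O(1+\sqrt n).\tag{B.1}$$
Summing over $a$ gives $E\ell\ge cn-C$. Substituting this back gives
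$$n_a\ge cn-C,\qquad a\in\mathcal B.\tag{B.2}$$

Write $|y|^2=\sum_a d_ay_a^2$. By Lemma 2(ii) and the choice of $\theta$,
$$\sum_a\frac{d_ay_a}{\theta-y_a}\ge\frac1\theta\sum_ad_ay_a+\frac{2|y|^2}{3\theta^2}\ge\frac{|y|^2}{3\theta^2}.$$
Multiply (B.1) by $y_a/(\theta-y_a)$ and sum. This yields
$$\sum_an_ay_a\ge cn|y|^2-C|y|\sqrt n-C\ge-C.\tag{B.3}$$

### B.4 Combining the States

Let $n(s)$ be the expected number of index-phase steps at $s$ before time $N$. Let $n_{\rm aud}$ be the expected number of audit steps at all states before time $N$.

By Lemma 3, each $s\notin R$ has at most two audits in expectation. Thus the expected number of audit steps with mean score below $\delta/4$ is at most $C_L$. For $s\in R_+$, Lemma 3 also gives $n(s)\le Ne^{-\zeta L}$. Together with (B.3),
$$E\sum_{t<N}\xi_t\ge\frac\delta4n_{\rm aud}-C_L-C|R_+|Ne^{-\zeta L}.\tag{B.4}$$
If $R_+$ is empty, this is at least $-C_L$.

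Suppose $R_+$ is nonempty. Let $s\in R\setminus R_+$ and $M(s,s')>0$. By (B.2) and Lemma 2(iii), the expected number of visits to $s'$ is at least $cn(s)-C$. Therefore
$$n(s)\le C\big(1+n_{\rm aud}+n(s')\big).$$
Every state of $R$ has an $M$-path to $R_+$. Iterating along shortest such paths gives
$$N=n_{\rm aud}+\sum_{s\in R}n(s)\le C\big(1+n_{\rm aud}+Ne^{-\zeta L}\big).$$
For large $L$, this gives $n_{\rm aud}\ge cN-1$, with $c$ independent of $L$. Increasing $L$ further makes (B.4) at least $-C_L$.

The terms involving $\bar u$ telescope, which proves (3.2). Abel summation gives $V_\gamma(\pi,p,s)\ge Hg-C$. Proposition 1 completes the proof. ∎

## C Proof of Theorem 4

In this appendix, $\mathrm{err}$ denotes a quantity bounded by $Ce^{-cH}$.

### C.1 Cycles

Split the trajectory at its visits $0=T_0<T_1<\cdots$ to $o$. For each $p$, irreducibility makes the minimum over policies of the probability of reaching $o$ within $|S|$ steps positive. This minimum is continuous in $p$. Cycle lengths $\tau$ therefore have uniformly geometric tails. In particular, there is $C_1$ such that every policy satisfies
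$$P(T_n>C_1n)\le e^{-n}.\tag{C.1}$$

A *rule* is a policy for one cycle. Its score is $Z=\sum_{t<\tau}\gamma^t(r_t-m)$, where $r_t$ is the reward at step $t$ of the cycle. Scores are uniformly subexponential. Write $Y=EZ$.

The *excess* of a policy is $W=V_\gamma(\pi,p,o)-Hm$, so $|W|\le CH$. If the rule chosen for cycle $k$ has mean score $Y_{(k)}$, then $W=E\sum_k\gamma^{T_k}Y_{(k)}$. A rule repeated forever, with value $V$, satisfies
$$Y=\big((1-\gamma)V-m\big)\,E\sum_{t<\tau}\gamma^t,\tag{C.2}$$
and the last factor lies in $[1,C]$.

Call $d$ the *baseline*, and let $Y_0$ be its mean score. For $i=(s,a)$ with $a\in\mathcal B_s$, rule $i$ follows $d$ except that it plays $a$ at the cycle's first visit to $s$. Drawing $i$ with probability $\beta_i=d(a|s)/|S|$ reproduces the baseline exactly. Define
$$D_i=Y_i-Y_0,\qquad x=\max(-Y_0,0),\qquad\langle D,D'\rangle=\sum_i\beta_iD_iD_i',$$
and let $\|\cdot\|$ be the associated norm. Note that $\sum_i\beta_iD_i=0$.

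For a constant $\delta\le\min(c_0,1)$ chosen below, call $p$ *rich* if $(1-\gamma)V_\gamma^*(p,o)\ge m+\delta$. Otherwise call it *poor*.

**Lemma 4.** *Every stationary $\pi$ supported on the sets $\mathcal B_s$ satisfies*
$$|Y_\pi-Y_0|\le C\|\pi-d\|_2\|D\|.\tag{C.3}$$
*If $p$ is poor, then $x\le K_1\|D\|^2$ and $\|D\|_\infty\le C\sqrt\delta$. These constants do not depend on $\delta$.*

*Proof.* Let $Q(s,a)$ be the expected discounted score of the rest of a cycle when $a$ is played at $s$ and $d$ is followed afterwards. Put $\widetilde Q(s,a)=Q(s,a)-\sum_{a'}d(a'|s)Q(s,a')$. If $\sigma_s$ is the time of the first visit to $s$, then
$$D_{s,a}=E^d[\gamma^{\sigma_s};\sigma_s<\tau]\,\widetilde Q(s,a).$$
The coefficient is positive and continuous in $p$, the stationary policy and $\gamma\in[\frac12,1]$. By compactness it is at least $c$. The performance difference identity
$$Y_\pi-Y_0=E^\pi\sum_{t<\tau}\gamma^t\sum_a(\pi-d)(a|X_t)\,\widetilde Q(X_t,a)$$
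now proves (C.3).

A poor kernel satisfies (b). For the policy given there, (C.2) and (C.3) imply
$$Y_0\ge c_0\|\pi-d\|_2^2-C\|\pi-d\|_2\|D\|\ge-K_1\|D\|^2.$$
Poorness also gives $c_0\|\pi-d\|_2^2<\delta$. Since $D$ is bounded, $Y_0\ge-C\sqrt\delta$. By (C.2), every rule has $Y_i\le C\delta$, so $D_i\le C\sqrt\delta$. The lower bound on $D_i$ follows from $\sum_i\beta_iD_i=0$ and $\beta_i\ge c$. ∎

### C.2 Three Procedures

Each procedure starts at $o$, resets its clock and uses fresh data. Set $\Lambda=4K_1+1$ and $\omega=e^{-8C_1}$. Fix $\delta$ so small that poor kernels satisfy $\|D\|_\infty\le\omega/(2\Lambda)$.

**The tilt.** Let $n=\lceil H\rceil$. For $n$ cycles, draw rules $I_j\sim\beta$ and form
$$\widehat D_i=\frac1n\sum_{j<n}\Big(\frac{\mathbf 1\{I_j=i\}}{\beta_i}-1\Big)Z_j.$$
Then $E\widehat D=D$ and $\sum_i\beta_i\widehat D_i=0$. In cycles $k=n,\dots,2n-1$, choose rule $i$ with probability $\beta_i(1+\eta_k\widehat D_i)$, where
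$$\eta_k=\min\{\Lambda\gamma^{-T_k},\,1/\|\widehat D\|_\infty\}.$$
The conditional mean score of such a cycle is $Y_0+\eta_k\langle\widehat D,D\rangle$. If the tilt is followed by a policy of excess $W$, the total excess is therefore at least
$$-Hx+\Gamma+qW,\qquad \Gamma=E\sum_{k=n}^{2n-1}\gamma^{T_k}\eta_k\langle\widehat D,D\rangle.\tag{C.4}$$
Here $q=E\gamma^{T_{2n}}\in[\omega/2,1]$, by (C.1).

**Lemma 5.** *Every kernel satisfies $\Gamma\ge cH\|D\|^2-\mathrm{err}$. Poor kernels satisfy $\Gamma\ge\Lambda H\|D\|^2-\mathrm{err}$.*

*Proof.* Fix a small constant $\epsilon_0\le\omega/(2\Lambda)$. By (C.1) and Bernstein's inequality, the event
$$\mathcal E=\{\gamma^{T_{2n}}\ge\omega,\ \|\widehat D-D\|_\infty\le\epsilon_0\}$$
has probability $1-\mathrm{err}$. Each summand of $\Gamma$ is always bounded in absolute value by $\|D\|_\infty\le C$.

Suppose $\|D\|_\infty\le\omega/(2\Lambda)$. On $\mathcal E$ we have $\gamma^{T_k}\eta_k=\Lambda$. Also $E\langle\widehat D,D\rangle=\|D\|^2$, and by Cauchy–Schwarz the complement of $\mathcal E$ contributes only $\mathrm{err}$ to this expectation. So $\Gamma\ge\Lambda n\|D\|^2-\mathrm{err}$.

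Otherwise $\|D\|\ge c$. For small $\epsilon_0$, on $\mathcal E$ we have $\langle\widehat D,D\rangle\ge\|D\|^2/2$ and $\gamma^{T_k}\eta_k\ge c$. ∎

**The audit.** Run the audit of Appendix B.1 on all maps $f:S\to A$, with one cycle per observation.

**Lemma 6.** *There are constants $L,c_1>0$ such that the audit, followed by any policy of excess $W$, has excess at least $\min(c_1H,W)-C$. For rich $p$, it has excess at least $c_1H$.*

*Proof.* Let $U\le\infty$ be the number of audit cycles, and let $q=E\gamma^{T_U}$. Conditional mean cycle lengths are bounded, so $H(1-q)\le CE\sum_{k<U}\gamma^{T_k}$. By Lemma 3, the expected number of audit cycles with mean score below $\delta/4$ is at most $C_L$. The excess is thus at least
$$2c_1H(1-q)+qW-C_L,$$
with $c_1$ independent of $L$. This proves the first claim.

If $p$ is rich, (C.2) gives $Y_f\ge\delta$ for some $f$. Then $q\le e^{-\zeta L}$. Since $|W|\le CH$, a large $L$ proves the second claim. ∎

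**The screen.** This procedure plays the baseline for a fixed number $n$ of cycles and may then raise an alarm. Write $\alpha=E[\gamma^{T_n};\text{alarm}]$.

**Lemma 7.** *For every constant $J>0$, the screen can be chosen so that:*

*(i) $\alpha\le C\varepsilon_H$ if $x\le H^{-3/4}$;*

*(ii) $\alpha\ge Jx-\mathrm{err}$ if $x\le H^{-1/8}$.*

*Proof.* Let $n=\lceil\kappa H\log H\rceil$, with $\kappa\in(0,1)$ to be chosen, and let $\theta=H^{-1/2}$. By Bernstein's inequality, there is $C_2$ independent of $\kappa$ such that the sample mean satisfies
$$P(|\bar Z-Y_0|>t/2)\le1/H,\qquad t=C_2\sqrt{(\log H)/n}.$$
Put
$$X=\frac{2J}{n\theta}\prod_{j<n}(1-\theta Z_j).$$
Raise the alarm if $\bar Z<-t$. Otherwise raise it with probability $\min(1,\gamma^{-T_n}X^+)$.

For (i), we have $\alpha\le1/H+E|X|$. The inequality $|1-z|\le1-z+2z^4$ gives
$$E|X|\le\frac{2J}{n\theta}(1+\theta x+C\theta^4)^n\le C\varepsilon_H.$$

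For (ii), let $\psi=\gamma^{C_1n}\ge H^{-3C_1\kappa}$. If $x\ge2t$, then $\alpha\ge\psi/2$ by (C.1). This exceeds $JH^{-1/8}$ when $3C_1\kappa<1/8$.

The case $x=0$ is trivial, so suppose $0<x<2t$. By (C.1),
$$\alpha\ge E\min(\psi,X^+)-\mathrm{err}\ge EX-EX^2/\psi-\mathrm{err}.$$
Independence gives $EX=\frac{2J}{n\theta}(1+\theta x)^n\ge2Jx$. It also gives
$$\frac{EX^2}{\psi\,EX}\le\frac{2J}{\psi n\theta}\,e^{n(2\theta x+C\theta^2)}\le\frac{2J}{\kappa}\,\varepsilon_H\,H^{C_3\sqrt\kappa},$$
with $C_3$ independent of $\kappa$. Choose $\kappa$ so that also $C_3\sqrt\kappa<1/4$. The last expression then tends to zero, so $\alpha\ge EX/2-\mathrm{err}$. ∎

### C.3 The Randomized Policy

Choose $J$ with $(Jc_1-1)\omega/2\ge2$. Put $\chi=x+\|D\|^2$, which is bounded. We assemble the policy from its last stage to its first.

**Policy $\pi_3$.** Run the screen, run the audit if there is an alarm, and then play the baseline forever.

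The baseline alone has excess $W_0\ge-Hx$. Let $W_{\rm aud}$ be the excess of the audit followed by the baseline. Since $\pi_3$ departs from the baseline only after an alarm, $W_3=(1-\alpha)W_0+\alpha W_{\rm aud}$. Lemma 6 gives $W_3\ge-Hx-C\alpha$. Use Lemma 7(i) if $x\le H^{-3/4}$, and use $C\le Hx$ otherwise. This shows that
$$W_3\ge-2Hx-C\varepsilon_H\quad\text{for all }p.$$
If $p$ is rich and $x\le H^{-1/8}$, Lemmas 6 and 7(ii) give $W_3\ge(Jc_1-1)Hx-\mathrm{err}$.

**Policy $\pi_2$.** Run the tilt and then $\pi_3$.

For poor $p$, (C.4) and Lemmas 4 and 5 give
$$W_2\ge-3Hx+\Lambda H\|D\|^2-C\varepsilon_H\ge H\chi-C\varepsilon_H.$$
For rich $p$ with $x\le H^{-1/8}$, the choice of $J$ gives $W_2\ge Hx+cH\|D\|^2-\mathrm{err}$. Hence
$$W_2\ge cH\chi-C\varepsilon_H\quad\text{unless $p$ is rich and }x>H^{-1/8}.\tag{C.5}$$

**Policy $\pi_1$.** Play $\lceil\sqrt H\rceil$ baseline cycles. Run the audit if their average score is below $-H^{-1/8}/2$. Then run $\pi_2$.

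The initial cycles cost at most $2\sqrt H\,x$, and their expected discount factor is $1-o(1)$. Their average score is within $H^{-1/8}/4$ of $Y_0$, except with probability at most $2e^{-cH^{1/4}}$. That exceptional event costs $o(\varepsilon_H)$. There are three cases.

- If $x\le H^{-1/8}/4$, the audit is skipped outside the exceptional event, and (C.5) applies.
- If $p$ is rich and $x>H^{-1/8}$, the audit is run outside the exceptional event. It gives excess at least $c_1H$.
- Otherwise (C.5) applies and $H\chi\ge H^{7/8}/4$. By Lemma 6, both continuations have excess at least $cH\chi-C$, and the constant is absorbed.

In every case,
$$W_1\ge cH\chi-C\varepsilon_H.\tag{C.6}$$

### C.4 Removing Randomization

The policy $\pi_1$ is a mixture of deterministic policies, and the mixing law does not depend on $p$. The value of every policy is bounded by $CH$. By a step-by-step coupling, it is also $CH^2$-Lipschitz in $p$.

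Take an $H^{-3}$-net of $\mathcal P$ of polynomial size. Sample $2^k$ policies from the mixture, where $k=\lceil5\log_2H\rceil$. By Hoeffding's inequality and a union bound, some sample has average value within $C/H$ of the value of $\pi_1$ at every $p$. Fix such a sample.

Fix $f$ with $f(s)\in\mathcal B_s$, and play it for successive pairs of cycles. When the two paths in a pair differ, output a bit recording their lexicographic order. The matrix $p^f$ is irreducible and is not a permutation, so the paths differ with positive probability. By compactness, this probability is at least $c$.

We obtain $k$ bits in expected time $O(\log H)$. Exchanging the cycles within pairs shows that the bits are uniform and independent of the elapsed time. Use them to select one of the sampled policies, and run it.

The resulting policy is deterministic. By (C.3), $Y_f\ge-x-C\|D\|$. By (C.6), its excess is at least
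$$-C(\log H)(x+\|D\|)+cH(x+\|D\|^2)-C\varepsilon_H\ \ge\ -\frac{C\log^2H}{H}-C\varepsilon_H.$$
This proves the first claim of Theorem 4.

### C.5 Identifiable Sets

Play $n=\lceil\kappa H\rceil$ baseline cycles, for a small constant $\kappa$. Let $f$ be as above. Each pair $(s,f(s))$ occurs in a given cycle with probability at least $c$. With probability $1-\mathrm{err}$, the empirical rows therefore estimate $p^f$ to any prescribed constant accuracy.

The map $p\mapsto p^f$ is a continuous injection on a compact set, so its inverse is uniformly continuous. A best-fitting $\hat p\in\mathcal P$ thus estimates $p$ to any prescribed constant accuracy.

For each $f':S\to A$, the number $(1-\gamma)V_\gamma(f',p,o)$ is a ratio of cycle expectations. This ratio is uniformly continuous in $(\gamma,p)\in[\frac12,1]\times\mathcal P$. We can therefore estimate all these numbers within $\delta/4$, with probability $1-\mathrm{err}$.

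If some estimate is at least $m+\delta/2$, play the corresponding $f'$ forever. Otherwise run the tilt and then the baseline. When the estimates are accurate, the first continuation has excess at least $\delta H/4$. The second is then selected only for poor $p$. By (C.4) and Lemmas 4 and 5, it has excess at least $2Hx-\mathrm{err}$.

For small $\kappa$ we have $E\gamma^{T_n}\ge3/4$. The total excess is therefore at least
$$-nx+\tfrac12\min(\delta H/4,\,2Hx)-\mathrm{err}.$$
Since $x$ is bounded, this is at least $-\mathrm{err}$ for sufficiently small $\kappa$. ∎

## D Proofs of Theorems 2 and 3

### D.1 Proof of Theorem 2

Let $r$ be as in Lemma 1, and fix $o$. Since $u_\gamma\to u$, Lemma 2 applies at $(r_s,u_\gamma)$, with supports and constants independent of $\gamma$. Set $d(\cdot|s)=\nabla_zF_s(r_s,u_\gamma)$ and $m=(1-\gamma)w_\gamma(o)$. The vector in Lemma 2 is
$$y(s,a)=r(s,a)+\gamma p_{s,a}\cdot w_\gamma-w_\gamma(s).$$
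For stationary $\pi$, telescoping gives
$$(1-\gamma)V_\gamma(\pi,p,o)-m=\sum_s\nu_\gamma(s)\sum_a\pi(a|s)y(s,a),\tag{D.1}$$
where $\nu_\gamma$ is the normalized discounted occupation law. We have $\nu_\gamma(s)\ge c$, because each cycle visits $s$ with discounted weight at least $c$, and $E\sum_k\gamma^{T_k}\ge cH$.

Let $\delta_1=\mu\min\{\delta_0/2,1/(6K)\}$. Recall that $\max_ay(s,a)\ge0$ at every state. If this maximum is at least $\delta_1$ at some state, the greedy policy in (D.1) verifies condition (a).

Otherwise, let $\bar y_s$ and $\sigma_s^2$ be the mean and variance of $y(s,\cdot)$ under $d(\cdot|s)$. Lemma 2 gives $|y(s,a)|\le1/(6K)$ on $\mathcal B_s$, and $\bar y_s\ge-K(\sigma_s^2+\bar y_s^2)$. Hence $\bar y_s\ge-2K\sigma_s^2$. Define
$$\pi(a|s)=d(a|s)\big[1+3K(y(s,a)-\bar y_s)\big].$$
This is a policy supported on the sets $\mathcal B_s$, and
$$\sum_a\pi(a|s)y(s,a)=\bar y_s+3K\sigma_s^2\ge K\sigma_s^2\ge\frac{\|\pi(\cdot|s)-d(\cdot|s)\|_2^2}{9K}.$$
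So (D.1) verifies condition (b). Theorem 4 applies with a sufficiently small $c_0$. ∎

### D.2 Proof of Theorem 3

We recall some facts about irreducible MDPs [21]. The set $\mathcal F(p)$ is a polytope whose vertices are flows of deterministic policies. The set of all flows is compact, and their state marginals are at least some $c_2>0$. If a flow has chain $P$ and mean reward vector $\bar r$, then
$$b(\rho,r)=(I-P+\mathbf 1\nu^\top)^{-1}\big(\bar r-(\rho\cdot r)\mathbf 1\big).$$
Thus $b$ is Lipschitz in $(\rho,r)$ for bounded $r$. The inverse is uniformly bounded, so the Laurent expansion
$$V_\gamma(\pi,p,\cdot)=H\rho\cdot r+b(\rho,r)+O(1/H)\tag{D.2}$$
is uniform in $p$ and stationary $\pi$.

The function $\Phi$ is definable, nondecreasing and $1$-Lipschitz in the sup norm. By (O3), we may assume that $r$ is regular for $\Phi$.

Suppose $p$ attains $\Phi(r)$. The support function of $\mathcal F(p)$ dominates $\Phi$ and agrees with it at $r$. Hence $\rho^*=\nabla\Phi(r)$ is a subgradient of that support function, which means that $\rho^*$ is an optimal flow in $\mathcal F(p)$. The same argument applies to all nearby rewards.

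Let $d$ be the policy of $\rho^*$, and let $\mathcal B_s$ be the support of $d(\cdot|s)$. Write $b^*=b(\rho^*,r)$ and $g=\Phi(r)$.

**Lower bound.** Choose $\delta_0$ so that, on a neighborhood of the closed sup-norm ball of radius $\delta_0$ about $r$, the function $\Phi$ is $C^2$ and ignores all entries with $a\notin\mathcal B_s$. Put $\delta_1=c_2\delta_0/4$.

Consider a kernel $p$ with optimal gain at most $g+\delta_1$. Let $h$ be supported on entries with $a\in\mathcal B_s$, with $\|h\|_\infty\le\delta_1$. Put $r'=r+h-\delta_0\mathbf 1\{a\notin\mathcal B_s\}$.

A deterministic policy that uses an action outside some $\mathcal B_s$ has $r'$-gain at most $g-2\delta_1$. On the other hand, $\Phi(r')=\Phi(r+h)\ge g-\delta_1$. So the optimal $r'$-gain under $p$ is attained in the face $\mathcal F_{\mathcal B}(p)$ of flows supported on the sets $\mathcal B_s$. Taylor's theorem gives a constant $K_2>0$ such that
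$$\max_{\rho\in\mathcal F_{\mathcal B}(p)}\big\{\rho\cdot r+(\rho-\rho^*)\cdot h+K_2\|h\|_2^2\big\}\ge g.$$

The expression is linear in $\rho$ and convex in $h$, and both range over compact convex sets. By the minimax theorem, one $\rho$ satisfies the inequality for every $h$. Taking $h=t(\rho^*-\rho)$ with $t=\min\{\delta_1,1/(2K_2)\}$ yields
$$\rho\cdot r\ge g+\tfrac t2\|\rho-\rho^*\|_2^2.$$

Let $\pi$ be the policy of $\rho$. By (D.2) and the Lipschitz property of $b$,
$$(1-\gamma)V_\gamma(\pi,p,o)\ge g+\frac{b^*(o)}H+\frac t2\|\rho-\rho^*\|_2^2-\frac CH\|\rho-\rho^*\|_2-\frac C{H^2}.$$
Since $\|\pi-d\|_2\le C\|\rho-\rho^*\|_2$, condition (b) holds with $m=g+b^*(o)/H-C'/H^2$, for a large constant $C'$. Kernels with optimal gain above $g+\delta_1$ satisfy (a), by (D.2). Theorem 4 now gives
$$v^{\rm D}_\gamma(o)\ge Hg+b^*(o)-C\varepsilon_H.$$

**Upper bound.** Put $\tilde r(s,a,s')=r(s,a,s')-b^*(s')/H$, and let $\tilde p$ attain $\Phi(\tilde r)$. The bias $b^*$ has mean zero under the stationary law of $\rho^*$. Taylor's theorem therefore gives $\Phi(\tilde r)=g+O(H^{-2})$.

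The flow $\nabla\Phi(\tilde r)$ is optimal for $(\tilde p,\tilde r)$, and its bias is $\tilde b=b^*+O(1/H)$. In an irreducible MDP, the bias of a gain-optimal policy satisfies the optimality inequalities. Thus, for every $(s,a)$,
$$\Phi(\tilde r)+\tilde b(s)\ge\sum_{s'}\tilde p_{s,a}(s')\big[\tilde r(s,a,s')+\tilde b(s')\big]=\sum_{s'}\tilde p_{s,a}(s')\big[r(s,a,s')+\gamma\tilde b(s')\big]+O(H^{-2}).$$
So $Hg+\tilde b+C/H$ is a supersolution of the discounted optimality equation for $\tilde p$. It follows that $w_\gamma\le Hg+b^*+O(1/H)$. Together with $v^{\rm D}_\gamma\le v_\gamma\le w_\gamma$, the two bounds prove the theorem. ∎
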